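\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ead}{e^{\mathrm{ad}}}
\newcommand{\enon}{e^{\mathrm{non}}}

\title{Polynomial models give optimal Gaussian smoothed gradients\\
in derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the gradient of the Gaussian smoothing of an $L_f$-Lipschitz function on $\R^n$ can be estimated from $N$ exact function values, with failure probability $\delta$. Berahas, Cao, Choromanski and Scheinberg gave an error bound of order $L_f\sqrt{n^3/(\delta N)}$, and known techniques reduce it to $L_f\sqrt{(n+\log(1/\delta))/N}$. We improve the latter bound by a factor $\sqrt{k}$, where $k$ is the least positive integer with $(1+n/k)^k\ge N$. This holds for all $N\le 2^n$ and all $\delta$ down to $\exp(-n-N/k^3)$. We then prove that the new bound is optimal, up to absolute constants, among all estimators whose evaluations can be made in parallel. Adaptive sampling can gain at most a further factor of order $\sqrt{\log(2k)}$. In particular, on budgets polynomial in $n$ no estimator of any kind has a better rate than symmetric Gaussian sampling. In high dimension, deterministic estimators are asymptotically no better than returning zero.
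\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^n\to\R$ be an $L_f$-Lipschitz function that is available only through its values. Many methods in derivative-free optimization work with its Gaussian smoothing \cite{NS},
\begin{align}\label{eq:phi}
\phi(x)=\E[f(x+\sigma u)],\qquad \nabla\phi(x)=\frac1\sigma\E[f(x+\sigma u)u],\qquad u\sim\mathcal N(0,I).
\end{align}
Their main expense is the computation of an estimate $g(x)$ of $\nabla\phi(x)$. We ask how small the error of such an estimate can be on a budget of $N$ evaluations.

Berahas, Cao, Choromanski and Scheinberg \cite[Theorem 3.5]{BCCS} consider the average of $N$ forward differences along Gaussian directions. Their theorem states that $\|g(x)-\nabla\phi(x)\|\le r$ with probability at least $1-\delta$ when
\begin{align}\label{eq:source}
N\ge\frac{2n\|\nabla\phi(x)\|^2}{\delta r^2}+\frac{L_f^2\,[\,n(n+2)(n+4)+8n(n+2)+16n\,]}{4\delta r^2}.
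\end{align}
They use this bound to argue that linear interpolation is the better estimator. The comparison is developed for smooth functions with bounded noise in \cite{BCCS2}; see also the review \cite{BCS}.

Better bounds than \eqref{eq:source} are available. Shamir \cite{Shamir} showed by concentration of measure that the symmetric two-point estimator along a uniformly random direction has second moment $O(nL_f^2)$, and his argument carries over to Gaussian directions. A second moment of the same order is obtained for a modified smoothing in \cite{WCS}. Combining Shamir's bound with the mean estimator of Lugosi and Mendelson \cite{LM} gives an error of order
\begin{align}\label{eq:known}
L_f\sqrt{\frac{n+\log(1/\delta)}{N}}.
\end{align}
This is the best earlier bound known to us, and we take it as the one to beat.

We are not aware of a lower bound for this problem that has the right dependence on both $n$ and $N$. In \cite{DJWW} each group of queries sees a fresh random function, whereas here a single function is evaluated exactly. The exact-value lower bounds in \cite{Dorn,Wu} concern minimization. The classical theory of randomized integration \cite{Bakh,KR} treats the dimension as fixed.

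To state our results, call an \emph{estimator} any measurable procedure that uses a random seed, evaluates $f$ at $N$ points and returns a vector $g(x)$. Each point may depend on the earlier values. The estimator is \emph{nonadaptive} if the points depend only on the seed, so that they can be evaluated in parallel. All estimators in \cite{BCCS} are nonadaptive. Let $\ead(n,N,\delta)$ be the infimum of those $r$ for which some estimator satisfies
\[
\Prob\{\|g(x)-\nabla\phi(x)\|>r\}\le\delta\quad\text{for every $L_f$-Lipschitz } f,
\]
and let $\enon\ge\ead$ be the same quantity for nonadaptive estimators. By rescaling, both are proportional to $L_f$ and independent of $x$ and $\sigma$. Put
\begin{align}\label{eq:rate}
\lambda=\log\frac1\delta,\qquad k=\min\Big\{i\in\{1,2,\dots\}:\Big(1+\frac ni\Big)^i\ge N\Big\},\qquad
\rho=L_f\min\Big\{1,\sqrt{\frac{n+\lambda}{Nk}}\Big\}.
\end{align}
The integer $k$ is bounded when $N$ is polynomial in $n$, has order $\sqrt n/\log n$ when $N\approx e^{\sqrt n}$, and equals $n$ when $N=2^n$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

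\paragraph{Contributions} For $n\ge2$, $N\le2^n$ and $\log4\le\lambda\le n+N/k^3$ we prove
\begin{align}\label{eq:main}
c\rho\le\enon(n,N,\delta)\le C\rho,\qquad \frac{c\rho}{\sqrt{\log(2k)}}\le\ead(n,N,\delta)\le C\rho .
\end{align}
\begin{itemize}
\item The upper bound improves \eqref{eq:known} by the factor $\sqrt k$, which can be as large as $\sqrt n$. It is attained by fitting a polynomial model and applying Gaussian sampling to the residual.
\item The lower bounds allow exact function values, arbitrary sample points and arbitrary processing of the data. They determine $\enon$ up to absolute constants, and they determine the order of $\ead$ on all polynomial budgets.
\item We also show that every deterministic estimator with $N\le2^n$ has worst-case error at least $(1-3e^{-n/64})L_f$.
\end{itemize}

\paragraph{Organization} Section \ref{sec:upper} constructs the estimator and bounds its error. Section \ref{sec:lower} proves the lower bounds and returns to the comparison with interpolation. Section \ref{sec:final} lists what remains open.

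\section{Gradient Approximations}\label{sec:upper}

In this section we prove the upper bound in \eqref{eq:main}. We work under two assumptions.

\begin{assum}\label{as:lip} \textbf{(Lipschitz Continuity)} $|f(y)-f(y')|\le L_f\|y-y'\|$ for all $y,y'\in\R^n$.
\end{assum}

\begin{assum}\label{as:range} \textbf{(Range of the Parameters)} $n\ge2$, $1\le N\le2^n$ and $\log4\le\lambda\le n+N/k^3$.
\end{assum}

Note that $\|\nabla\phi(x)\|\le L_f$ and $k\le n$. For a function $H$ on $\R^n$ we write $S(H)=\E[H(u)u]$ and $\|H\|_2^2=\E[H(u)^2]$, with $u\sim\mathcal N(0,I)$. The normalized symmetric difference
\[
F(u)=\frac{f(x+\sigma u)-f(x-\sigma u)}{2\sigma L_f}
\]
is odd and $1$-Lipschitz, costs two evaluations, and satisfies $\nabla\phi(x)=L_fS(F)$.

We use the following standard Gaussian inequalities \cite{BLM}. If $H$ is $1$-Lipschitz with mean zero, then $\E e^{tH}\le e^{t^2/2}$ for all $t$. Consequently $\|H\|_2\le1$, $\E e^{H^2/4}\le\sqrt2$, and $\Prob\{H>t\}\le e^{-t^2/2}$ for $t\ge0$. If $Q$ is a polynomial with $\|Q\|_2=1$, the logarithmic Sobolev inequality gives $\E[Q^2\log Q^2]\le2\E\|\nabla Q\|^2$.

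\subsection{Polynomial Models}

Subtracting a model whose integral is known is a classical way to reduce variance \cite{Bakh}. Here the residual must be small even after multiplication by a linear function. We obtain this from the Fej\'er means of the Hermite expansion.

Let $h_\alpha$ be the orthonormal Hermite polynomials, and let $H_i$ be the component of $H$ spanned by those with $|\alpha|=i$. Recall that $\E\|\nabla H\|^2=\sum_i i\|H_i\|_2^2$. For an integer $j\ge1$ define
\begin{align}\label{eq:model}
P=\sum_{|\alpha|<j}\Big(1-\frac{|\alpha|}j\Big)b_\alpha h_\alpha,\qquad b_\alpha=\E[F(u)h_\alpha(u)].
\end{align}
The vector $b$ has $D=\binom{n+j-1}{j-1}$ entries.

\begin{lem}\label{lem:model}
Let Assumption \ref{as:lip} hold, and let $X(u)=v^Tu$ with $\|v\|=1$. Then, for every polynomial $Q$ of degree less than $j$,
\[
\|X(F-P)\|_2\le\frac5{\sqrt j},\qquad \|XQ\|_2\le2\sqrt j\,\|Q\|_2,\qquad \|FQ\|_2^2\le8j\,\|Q\|_2^2 .
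\]
\end{lem}

\begin{proof}
Multiplication by $X$ equals $A+A^*$, where $A=\partial_v$ lowers the Hermite degree by one, $A^*$ raises it by one, and $\|A^*H\|_2^2=\|AH\|_2^2+\|H\|_2^2$. Since $\|AQ\|_2^2\le(j-1)\|Q\|_2^2$, the second bound follows.

For the first bound, put $\omega_i=\min\{1,i/j\}$ and $\Omega H=\sum_i\omega_iH_i$, so that $F-P=\Omega F$. Comparing components gives
\[
X\,\Omega F=\Omega(XF)+\sum_{i\ge1}(\omega_i-\omega_{i-1})AF_i+\sum_{i\ge0}(\omega_i-\omega_{i+1})A^*F_i .
\]
Because $\omega_i^2\le i/j$,
\[
\|\Omega(XF)\|_2^2\le\frac1j\,\E\|Fv+X\nabla F\|^2\le\frac4j .
\]
In each of the two sums the terms are orthogonal and the coefficients are at most $1/j$ in absolute value. Their norms are therefore at most $\|AF\|_2/j\le1/j$ and $\|A^*F\|_2/j\le\sqrt2/j$. Adding the three norms proves the first bound.

For the third bound, let $\|Q\|_2=1$. The variational inequality for entropy, applied to the density $Q^2$, gives
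\[
\tfrac14\E[Q^2F^2]\le\E[Q^2\log Q^2]+\log\E e^{F^2/4}\le2(j-1)+\log\sqrt2\le 2j.\qedhere
\]
\end{proof}

\subsection{Gaussian Sampling of the Residual}

We replace sample averages by the estimator in the following published result.

\begin{theorem}[Lugosi and Mendelson \cite{LM}]\label{thm:LM}
There is an absolute constant $C_0$ with the following property. For every $d$, every $\delta\le1/4$ and every $m\ge C_0\lambda$, there is a map $\mathrm{Mean}:(\R^d)^m\to\R^d$ such that, for independent copies $Z_1,\dots,Z_m$ of any random vector $Z$ with finite covariance $\Sigma$,
\[
\|\mathrm{Mean}(Z_1,\dots,Z_m)-\E Z\|\le C_0\sqrt{\frac{\operatorname{tr}\Sigma+\lambda\|\Sigma\|}{m}}
\]
with probability at least $1-\delta/2$.
\end{theorem}

Draw independent $u_1,\dots,u_{2m}\sim\mathcal N(0,I)$ and evaluate $F$ at these points. This takes $4m$ nonadaptive evaluations of $f$. Then proceed in two steps.
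\begin{enumerate}
\item Apply $\mathrm{Mean}$ to the vectors $(F(u_i)h_\alpha(u_i))_{|\alpha|<j}$, $i\le m$, to obtain $\hat b\in\R^D$. Let $\hat P$ be the model \eqref{eq:model} with $\hat b$ in place of $b$.
\item Return
\begin{align}\label{eq:g}
g(x)=L_f\Big[S(\hat P)+\mathrm{Mean}\big((F(u_i)-\hat P(u_i))\,u_i:\ m<i\le2m\big)\Big].
\end{align}
\end{enumerate}
The vector $S(\hat P)$ is known exactly: it consists of the degree-one Hermite coefficients of $\hat P$.

\begin{lem}\label{lem:error}
Let Assumption \ref{as:lip} hold, and let $\delta\le1/4$ and $m\ge C_0\lambda$. With probability at least $1-\delta$, the estimate \eqref{eq:g} satisfies
\[
\|g(x)-\nabla\phi(x)\|\le CL_f\sqrt{\frac{n+\lambda}{mj}}\left(1+\sqrt{\frac{j^3(D+\lambda)}m}\right).
\]
\end{lem}

\begin{proof}
By the third bound of Lemma \ref{lem:model}, the vectors in the first step have covariance at most $8jI$. Hence $\|\hat b-b\|\le C\sqrt{j(D+\lambda)/m}$ with probability at least $1-\delta/2$. Condition on $u_1,\dots,u_m$ for which this holds. Since $\|\hat P-P\|_2\le\|\hat b-b\|$, the other two bounds give, for every unit vector $v$,
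\[
\|X(F-\hat P)\|_2\le\nu:=\frac5{\sqrt j}+Cj\sqrt{\frac{D+\lambda}m}.
\]
The vectors in the second step thus have mean $S(F)-S(\hat P)$ and covariance at most $\nu^2I$. By Theorem \ref{thm:LM}, the error is at most $C_0L_f\nu\sqrt{(n+\lambda)/m}$ with conditional probability at least $1-\delta/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:range}, $\enon(n,N,\delta)\le C\rho$.
\end{theorem}

\begin{proof}
If $N<n$, then $k=1$ and $\rho=L_f$, so $g(x)=0$ suffices. Let $N\ge n$, and choose $m=\lfloor N/4\rfloor$ and $j=\max\{1,\lfloor(k-1)/64\rfloor\}$. Then $k/128\le j\le k$. We claim that
\begin{align}\label{eq:j}
j^3(D+\lambda)\le3N.
\end{align}
For $j=1$ this holds because $D=1$ and $\lambda\le2N$. For $j\ge2$ put $t=k-1$. We use that $(1+n/i)^i$ increases with $i>0$, and that $1+n/i\ge2$ for $i\le n$. Since $D\le e^j(1+n/j)^j$ and $j^3e^j\le2^{5j}$,
\[
j^3D\le\Big(1+\frac nj\Big)^{6j}\le\Big(1+\frac{64n}t\Big)^{6t/64}\le\Big(1+\frac nt\Big)^{42t/64}\le N,
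\]
where the last step uses the minimality of $k$. Also $n\le D$, so $j^3\lambda\le j^3D+N\le2N$. This proves \eqref{eq:j}.

If $m\ge C_0\lambda$, the result follows from Lemma \ref{lem:error} and \eqref{eq:j}, or from $g(x)=0$ when $\rho=L_f$. Otherwise $N\le C\lambda$, so \eqref{eq:j} bounds $j$, and hence $k$, by an absolute constant. Then $\rho\ge cL_f$, and $g(x)=0$ again suffices.
\end{proof}

\begin{remark}
The line search analysis of \cite{BCCS} needs the norm condition $\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|$. Under Assumption \ref{as:range} it holds with probability $1-\delta$ once $Nk\ge C(n+\lambda)L_f^2/(\theta\|\nabla\phi(x)\|)^2$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section $x=0$ and $\sigma=1$, so the quantity to be estimated is $S(f)$. Since the values are exact, an estimator can cluster its points and read off derivatives of any order, and there is no independent noise to hide behind. We hide a linear function behind a random homogeneous polynomial of degree proportional to $k$. Averaging over random inputs goes back to Bakhvalov \cite{Bakh}, and Gaussian inputs are used for this purpose in \cite{Hein}.

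\subsection{A Family of Test Functions}

Let $2\le n\le N\le2^n$. Fix an absolute integer $J$ with $\sum_{l\le J}1/l\ge16$, and put
\[
q=Jk-1,\qquad p=2q+1,\qquad s=\sqrt{n/N}\le1 .
\]
Tensor spaces carry the Euclidean (Frobenius) norm. For $\xi=(a,G)\in\R^n\times(\R^n)^{\otimes p}$ define
\[
F_\xi(u)=s\,a^Tu+\|u\|\,\big\langle G,(u/\|u\|)^{\otimes p}\big\rangle,\qquad F_\xi(0)=0 .
\]
This function is linear in $\xi$, and it is odd and positively homogeneous in $u$.

We need two elementary facts. First, for unit vectors $w,z$ and integers $i\ge1$,
\begin{align}\label{eq:tensor}
\|w^{\otimes i}-z^{\otimes i}\|^2=2-2(w^Tz)^i\le i\|w-z\|^2 .
\end{align}
Second, let $H$ be odd and positively homogeneous, and let $z$ be a unit vector. If $|H(w)-H(z)|\le\kappa\|w-z\|$ for all unit $w$, then
\begin{align}\label{eq:cone}
|H(u)-H(z)|\le3\kappa\|u-z\|\quad\text{for all }u\in\R^n.
\end{align}
Indeed, $w=-z$ gives $|H(z)|\le\kappa$. For $u=tw$ with $t\ge0$, the left side of \eqref{eq:cone} is then at most $\kappa|t-1|+\kappa t\|w-z\|$. Here $|t-1|\le\|u-z\|$ and $t\|w-z\|\le2\|u-z\|$.

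The next lemma is the central step. Any $N$ evaluations leave $n/2$ directions in parameter space unobserved, and each of them moves the gradient appreciably. The use of a projector of rank at most $N$ in a tensor power is related to Vyb\'iral's variant of the Schur product theorem \cite{Vyb}, which gives lower bounds for scalar quadrature. Here a single projector serves all $n$ components of the gradient at once, and this is the source of the factor $n$.

\begin{lem}\label{lem:hidden}
For any unit vectors $z_1,\dots,z_N$ there is a subspace $\mathcal Y$ of parameters, of dimension $\lceil n/2\rceil$, such that for every $y\in\mathcal Y$:
\begin{enumerate}
\item[(i)] $F_y(z_i)=0$ for $i=1,\dots,N$;
\item[(ii)] $\|S(F_y)\|\ge s\|y\|/4$;
\item[(iii)] $F_y$ is Lipschitz continuous with constant $7\sqrt p\,s\|y\|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projector of $(\R^n)^{\otimes(q+1)}$ onto the span of the tensors $z_i^{\otimes(q+1)}$. For $v\in\R^n$, let $T_v$ be the matrix of the map $\eta\mapsto\Pi(v\otimes\eta)$ on $(\R^n)^{\otimes q}$. Viewed as a tensor of order $p$, it satisfies
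\begin{align}\label{eq:Tv}
\langle T_v,z^{\otimes p}\rangle=\big\langle z^{\otimes(q+1)},\,\Pi(v\otimes z^{\otimes q})\big\rangle .
\end{align}
At $z=z_i$ the right side equals $v^Tz_i$. Thus $y_v=(v/s,-T_v)$ satisfies (i).

The matrices $T_{e_1},\dots,T_{e_n}$ are the column blocks of $\Pi$. The quadratic form $v\mapsto\|T_v\|^2$ therefore has trace $\|\Pi\|_F^2\le N$, and fewer than $n/2$ of its eigenvalues exceed $2N/n=2/s^2$. Choose a subspace $V\subset\R^n$ of dimension $\lceil n/2\rceil$ on which $\|T_v\|\le\sqrt2\|v\|/s$, and set $\mathcal Y=\{y_v:v\in V\}$. For $v\in V$,
\begin{align}\label{eq:ynorm}
\|v\|\le s\|y_v\|\le\sqrt3\,\|v\| .
\end{align}
By \eqref{eq:tensor}, the function \eqref{eq:Tv} is $2\sqrt p\|v\|$-Lipschitz on the unit sphere. By \eqref{eq:cone}, $F_{y_v}$ is $(1+6\sqrt p)\|v\|$-Lipschitz on $\R^n$. This gives (iii).

It remains to prove (ii). Let $z,z'$ be independent and uniform on the unit sphere. In polar coordinates,
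\[
S(F_\xi)=sa+BG,\qquad\text{where } BG=n\,\E[\langle G,z^{\otimes p}\rangle z].
\]
By rotation invariance, $BB^*=n^2\E[(z^Tz')^pzz'^T]=n\beta I$, where
\[
\beta=\E(z^Tz')^{2q+2}=\prod_{i=0}^{Jk-1}\frac{2i+1}{n+2i}.
\]
For $(l-1)k\le i<lk$, concavity of the logarithm gives
\[
\log\frac{n+2i}{2i+1}\ge\log\Big(1+\frac n{4lk}\Big)\ge\frac1{4l}\log\Big(1+\frac nk\Big).
\]
Summing over $i$ and using the choice of $J$, we obtain $\beta\le(1+n/k)^{-4k}\le N^{-4}\le1/(8N)$. The operator norm of $B$ is thus at most $s/\sqrt8$, and $\|BT_v\|\le\|v\|/2$ for $v\in V$. Therefore $\|S(F_{y_v})\|=\|v-BT_v\|\ge\|v\|/2$, and (ii) follows from \eqref{eq:ynorm}.
\end{proof}

From now on $\xi$ is a standard Gaussian vector. For $u\ne0$ we measure the slope of $F_\xi$ as seen from $u$ by
\[
\ell_\xi(u)=\sup_{w\ne u}\frac{|F_\xi(w)-F_\xi(u)|}{\|w-u\|}.
\]
It depends only on the direction of $u$.

\begin{lem}\label{lem:slope}
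There is an absolute constant $C_1$ such that, for every unit vector $z$ and every $t\ge2C_1\sqrt{np}$,
\[
\E\,\ell_\xi(z)\le C_1\sqrt{np},\qquad \Prob\{\ell_\xi(z)>t\}\le e^{-t^2/(128p)},\qquad \E\sup_{u\neq0}\ell_\xi(u)\le C_1\sqrt{np\log p}.
\]
\end{lem}

\begin{proof}
Every unit vector $w\ne z$ has the form $w(\tau)=z\cos\tau+v\sin\tau$, with $\tau\in(0,\pi]$ and $v$ a unit vector orthogonal to $z$. Put
\[
\chi(z,v,\tau)=\frac{w(\tau)^{\otimes p}-z^{\otimes p}}{\sqrt p\,\tau}.
\]
Since $\|w(\tau)-z\|\ge2\tau/\pi$, inequality \eqref{eq:cone} gives
\[
\ell_\xi(z)\le\|a\|+\tfrac{3\pi}2\sqrt p\,\sup_{v,\tau}|\langle G,\chi(z,v,\tau)\rangle| .
\]
By \eqref{eq:tensor}, $\|\chi\|\le1$ and $\chi$ is $1$-Lipschitz in $v$. Moreover, $\sqrt p\,\chi$ is the average over $[0,\tau]$ of the derivative of $w(\cdot)^{\otimes p}$. That derivative is a sum of $p$ tensor products, each with $p-1$ factors $w$ and one factor $w'$, all of unit length. Hence $\chi$ is $p^2$-Lipschitz for the distance $\|\Delta z\|+\|\Delta v\|+|\Delta\tau|$.

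It follows that, for $\varepsilon\le1$, the range of $\chi$ has covering number $\mathcal C(\varepsilon)\le p^2(C/\varepsilon)^{n+1}$ when $z$ is fixed, and $\mathcal C(\varepsilon)\le(Cp^2/\varepsilon)^{2n+1}$ when $z$ varies. Dudley's bound \cite{BLM} states that
\[
\E\sup|\langle G,\chi\rangle|\le C\int_0^1\sqrt{\log(2\,\mathcal C(\varepsilon))}\,d\varepsilon.
\]
As $\E\|a\|\le\sqrt n$ and $\log p\le\log(2Jn)\le Cn$, both bounds on expectations follow.

Finally, $\xi\mapsto\ell_\xi(z)$ is a seminorm, and by \eqref{eq:tensor} and \eqref{eq:cone} it is at most $\|a\|+3\sqrt p\|G\|\le4\sqrt p\|\xi\|$. Gaussian concentration, applied to a deviation of $t/2$ from the mean, gives the tail bound.
\end{proof}

\subsection{Randomized Estimators}

We will use the fact that a Euclidean ball of radius $t$ in $\R^d$, with any center, has standard Gaussian measure at most
\begin{align}\label{eq:ball}
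(et^2/d)^{d/2}.
\end{align}
This follows by multiplying the maximal density $(2\pi)^{-d/2}$ by the volume bound $(2\pi et^2/d)^{d/2}$.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:range},
\[
\enon(n,N,\delta)\ge c\rho\qquad\text{and}\qquad\ead(n,N,\delta)\ge\frac{c\rho}{\sqrt{\log(2k)}}.
\]
\end{theorem}

\begin{proof}
The minimal errors do not increase with $N$ or $\delta$, and $k=1$ for $N\le n$. The case $N<n$ therefore follows from the case $N=n$, $\delta=1/4$. So assume $N\ge n$, which implies $\lambda\le2N$.

Let $K\ge\max\{7,16C_1\}$ be a large absolute constant. Put $M=K\sqrt{np}$ in the nonadaptive case and $M=K\sqrt{np\log p}$ in the adaptive case. Suppose that an estimator has error at most $r$, with probability at least $1-\delta$, on every $2M$-Lipschitz function. We will show that
\begin{align}\label{eq:goal}
r\ge c\,s\sqrt{n+\lambda}.
\end{align}
Dividing by $2M$ and using $s=\sqrt{n/N}$ and $p\le2Jk$ then proves the theorem.

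\emph{Step 1: admissible inputs.} The function $F_\xi$ need not be $2M$-Lipschitz, but its restriction to $\Gamma_\xi=\{0\}\cup\{u\ne0:\ell_\xi(u)\le2M\}$ is. The McShane extension
\[
\tilde F_\xi(u)=\inf_{w\in\Gamma_\xi}\{F_\xi(w)+2M\|u-w\|\}
\]
is $2M$-Lipschitz and agrees with $F_\xi$ on $\Gamma_\xi$. It is jointly measurable in $(\xi,u)$, because the set $\{(\xi,w):w\in\Gamma_\xi\}$ is closed. Let $\mathcal E$ be the set of $\xi$ for which the error of the estimator on $\tilde F_\xi$ exceeds $r$. By Fubini's theorem we can fix the seed so that $\Prob(\mathcal E)\le\delta$.

\emph{Step 2: conditioning.} Run the resulting deterministic estimator on $F_\xi$ instead. Let $g$ be its output and $z_1,\dots,z_N$ the directions of its sample points, with $z_i=e_1$ for a point at the origin. Let $y_1,\dots,y_d$, where $d=\lceil n/2\rceil$, be a measurably chosen orthonormal basis of the corresponding space $\mathcal Y$ from Lemma \ref{lem:hidden}.

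Each observed value is a linear functional of $\xi$ that is determined by the earlier values. By induction on the number of evaluations, the projection of $\xi$ onto the common kernel of these functionals is, given the values, a standard Gaussian vector in that kernel. The kernel contains $\mathcal Y$. Hence
\[
\xi=\xi_0+\sum_{i=1}^d\zeta_iy_i,\qquad\xi_0\perp\mathcal Y,
\]
where $\zeta\sim\mathcal N(0,I_d)$ is independent of the pair consisting of $\xi_0$ and the observed values.

\emph{Step 3: the extension goes unnoticed.} With $z$ uniform on the unit sphere, define
\[
R(\xi)=4n\,\E_z\big[\ell_\xi(z)\mathbf 1\{\ell_\xi(z)>M\}\big],\qquad
\mathcal A=\Big\{\max_i\ell_\xi(z_i)\le M,\ R(\xi)\le\frac s{60}\Big\}.
\]
We claim that $\Prob(\mathcal A)\ge7/8$ if $K$ is large enough. In the nonadaptive case the $z_i$ are fixed, so by Lemma \ref{lem:slope} the first condition fails with probability at most $2^ne^{-K^2n/128}$. In the adaptive case it fails with probability at most $C_1/K$, by Markov's inequality for $\sup_u\ell_\xi(u)$. Both bounds are at most $1/16$. Lemma \ref{lem:slope} also gives $\E\,\ell_\xi(z)^2\le Cnp\le Cn^2$, so $\E R(\xi)\le Cn^2e^{-K^2n/256}$ by the Cauchy--Schwarz inequality. Since $s\ge2^{-n/2}$, the second condition also fails with probability at most $1/16$. This proves the claim.

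Now let $\xi\in\mathcal A$ and $\xi'=\xi+y$, where $y\in\mathcal Y$ and $\|y\|\le\sqrt N$. By Lemma \ref{lem:hidden}(iii), $\ell_{\xi'}\le\ell_\xi+7\sqrt{np}\le\ell_\xi+M$. All the sample points therefore lie in $\Gamma_{\xi'}$, and $\tilde F_{\xi'}=F_{\xi'}=F_\xi$ at each of them. So the estimator makes the same evaluations on $\tilde F_{\xi'}$ as on $F_\xi$. For $u\notin\Gamma_{\xi'}$ we have $\ell_\xi(u)>M$, and comparison with the origin gives
\[
|\tilde F_{\xi'}(u)-F_{\xi'}(u)|\le(2M+\ell_{\xi'}(u))\|u\|\le4\ell_\xi(u)\|u\| .
\]
Multiplying by $\|u\|$ and integrating, we conclude that
\begin{align}\label{eq:transfer}
\text{the output on $\tilde F_{\xi'}$ is $g$,}\qquad\text{and}\qquad\|S(\tilde F_{\xi'})-S(F_{\xi'})\|\le R(\xi)\le\frac s{60}.
\end{align}
Taking $y=0$ shows that
\begin{align}\label{eq:good}
\|g-S(F_\xi)\|\le r':=r+\frac s{60}\quad\text{on }\mathcal A\setminus\mathcal E,\qquad\text{where }\Prob(\mathcal A\setminus\mathcal E)\ge\frac58.
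\end{align}

\emph{Step 4: the dimension term.} Fix $\xi_0$ and the observed values, and with them $g$. By Lemma \ref{lem:hidden}(ii), the set of $\zeta$ for which $\|g-S(F_\xi)\|\le r'$ has diameter at most $8r'/s$. From \eqref{eq:ball} and \eqref{eq:good} we get $(e(8r'/s)^2/d)^{d/2}\ge5/8$. Thus $8r'/s\ge\frac58\sqrt{d/e}$, which gives
\begin{align}\label{eq:dim}
r'\ge\frac{s\sqrt n}{30},\qquad\text{and hence}\qquad r\ge\frac{r'}2 .
\end{align}
This proves \eqref{eq:goal} when $\lambda\le n$.

\emph{Step 5: the confidence term.} Let $\lambda>n\ge2$. Put $t=\sqrt{\lambda/2}\le\sqrt N$ and $\xi'=\xi+ty_1$, and suppose that $r'<st/8$. If $\xi\in\mathcal A\setminus\mathcal E$, then Lemma \ref{lem:hidden}(ii), \eqref{eq:transfer} and \eqref{eq:good} give
\[
\|g-S(\tilde F_{\xi'})\|\ge\frac{st}4-r'-\frac s{60}>r,
\]
so $\xi'\in\mathcal E$. Passing from $\xi$ to $\xi'$ only shifts $\zeta_1$ by $t$. By Step 2 and the Cauchy--Schwarz inequality,
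\[
\frac58\le\Prob\{\xi'\in\mathcal E\}=\E\big[\mathbf 1_{\mathcal E}(\xi)\,e^{t\zeta_1-t^2/2}\big]\le\sqrt\delta\,e^{t^2/2}=e^{-\lambda/4}<e^{-1/2}<\frac58 .
\]
This contradiction shows that $r'\ge st/8$. Together with \eqref{eq:dim}, it proves \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:poly}
Let $N\le n^\gamma$ for a fixed integer $\gamma\ge1$. Then $k\le2\gamma$ if $n\ge4\gamma^2$, and $k\le n<4\gamma^2$ otherwise. Under Assumption \ref{as:range}, both minimal errors therefore have the exact order $L_f\min\{1,\sqrt{(n+\lambda)/N}\}$, with constants that depend only on $\gamma$. By Lemma \ref{lem:model} with $j=1$, the plain average of $m$ vectors $L_fF(u_i)u_i$ has mean squared error at most $25nL_f^2/m$. For fixed $\delta$ and $n\le N\le n^\gamma$, ordinary symmetric Gaussian sampling is thus optimal in order among all estimators.
\end{remark}

\subsection{Deterministic Estimators}

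Without randomization the problem is much harder. The proof adapts the distance function argument that is standard in numerical integration; see, e.g., \cite{HNUW}.

\begin{theorem}\label{thm:det}
For every deterministic estimator with $N\le2^n$, adaptive or not, there is an $f$ satisfying Assumption \ref{as:lip} such that $\|g(x)-\nabla\phi(x)\|\ge(1-3e^{-n/64})L_f$.
\end{theorem}

\begin{proof}
Take $L_f=1$. Run the estimator on the zero function, and let $\Delta(u)$ be the distance from $u$ to the set of its sample points. Put $X=e_1^Tu$, and let $H(u)$ be the median of $-\Delta(u)$, $X$ and $\Delta(u)$. The functions $\pm H$ are $1$-Lipschitz and vanish at the sample points, so they produce the same output. The error on one of them is at least $\|S(H)\|$.

By \eqref{eq:ball}, $\Prob\{\Delta\le\sqrt n/4\}\le2^n(e/16)^{n/2}\le e^{-n/32}$. Also $\Prob\{|X|>\sqrt n/4\}\le2e^{-n/32}$. Since $XH\ge0$, and $H=X$ wherever $|X|\le\Delta$,
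\[
\|S(H)\|\ge\E[XH]\ge1-\E\big[X^2\mathbf 1\{|X|>\Delta\}\big]\ge1-\sqrt3\,\sqrt{3e^{-n/32}}.\qedhere
\]
\end{proof}

\subsection{General Remarks}

Theorems \ref{thm:upper} and \ref{thm:lower} together give \eqref{eq:main}. They also decide the comparison with interpolation when the target is \eqref{eq:phi}. After its Theorem 3.5, the paper \cite{BCCS} makes that comparison under the hypothesis $\theta\|\nabla\phi(x)\|\ge2nL_f$. This hypothesis cannot hold for $L_f>0$, because $\theta<1$ and $\|\nabla\phi(x)\|\le L_f$. By Theorem \ref{thm:lower}, linear interpolation on $n+1$ points has worst-case error at least $cL_f$, however its directions and radius are chosen. Averaging polynomially many randomized interpolants cannot improve on the rate of Gaussian sampling. None of this affects the interpolation bound \cite[Theorem 3.1]{BCCS}, which is informative when $f$ is very close to a smooth function.

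\section{Final Remarks}\label{sec:final}

We have determined, up to absolute constants, the smallest error with which a parallel batch of at most $2^n$ evaluations can estimate the Gaussian smoothed gradient of a Lipschitz function. On polynomial budgets the new content is the lower bound, which shows that the known rate is optimal even among adaptive estimators. On larger budgets a polynomial model improves that rate by an unbounded factor. We have not optimized the constants, and we make no claim about the practical performance of \eqref{eq:g}.

Two questions remain open. For adaptive estimators on superpolynomial budgets, our bounds differ by the factor $\sqrt{\log(2k)}=O(\sqrt{\log\log N})$. It enters only through the last estimate in Lemma \ref{lem:slope}. We also do not determine the minimal error outside the range of Assumption \ref{as:range}.

\end{document}
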